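# Learning the Kalman Filter of a Symmetric System with Optimal, Dimension-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral filtering predicts a symmetric linear dynamical system at a cost which depends neither on its hidden dimension nor on its memory. Under process noise, however, the optimal predictor is the Kalman filter. Its closed-loop matrix is asymmetric, and existing regret bounds require either a spectral gap or a real spectrum for this matrix. We remove these requirements. For symmetric systems with $m$ inputs and outputs, online least squares on a fixed bank of dyadic filters has expected regret $O(\sqrt\kappa\,m^2\log^3T)$ against the Kalman filter, where $\kappa$ is at most the condition number of the process noise. We also prove a lower bound of $\Omega(m^2\log^3T)$, which determines the minimax rate for every fixed $\kappa$. For the logarithmic loss, the same minimax rate holds with no condition on $\kappa$. Finally, we extend the upper bound to linear prediction of hidden reversible Markov chains, without mixing assumptions.

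## 1. Introduction

Linear dynamical systems are a basic model of sequential data with a hidden state. When the parameters are known and the noise is Gaussian, the Kalman filter gives the best prediction of the next observation. When they are unknown, one would like to predict nearly as well from a single trajectory.

Hazan, Singh, and Zhang [6] showed that a symmetric transition matrix makes identification unnecessary. The response of such a system to its inputs lies close to the span of polylogarithmically many fixed filters, however large the hidden state and however long the memory. Their benchmark is not the Kalman filter. Competing with the Kalman filter was left open in [5, 6], as pointed out in [16]. The obstacle is that the filter evolves by a closed-loop matrix $G=A-KC$, which does not inherit the symmetry of $A$. Later work has dealt with this by making assumptions on $G$.

In this paper, we show that no assumption on $G$ is needed. The poles of the filter may be complex and arbitrarily close to the unit circle, but they are confined to a lens with corners at $\pm1$. Every filter with this property is well approximated by a single dyadic filter bank. This leads to an efficient forecaster, and we show that its regret is optimal in both the horizon and the number of outputs.

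### 1.1 Preliminaries

Let $T\ge10$ and $1\le m\le T$. For $1\le t\le T$, consider
$$h_{t+1}=Ah_t+Bu_t+w_t,\qquad y_t=Ch_t+v_t,\tag{1}$$
where $h_t\in\mathbb R^d$ and $u_t,y_t\in\mathbb R^m$. The vectors $h_1\sim N(0,P_1)$, $w_t\sim N(0,Q)$, and $v_t\sim N(0,R)$ are independent. The input $u_t$ is any measurable function of $y_1,\dots,y_t$ with $\|u_t\|\le1$. We set $y_t=u_t=0$ for $t\le0$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and all implied constants are absolute.

Let $\mathcal S_\infty$ be the class of such systems, **of any hidden dimension** $d$, with
$$A=A^\top,\qquad \|A\|,\|B\|,\|C\|,\|Q\|,\|P_1\|\le1,\qquad T^{-1}I\preceq R\preceq I.\tag{2}$$
For $\kappa\ge1$, let $\mathcal S_\kappa$ be the subclass in which
$$Q_0\preceq Q\preceq\kappa Q_0\quad\text{for some }Q_0\succeq0\text{ commuting with }A.\tag{3}$$
Condition (3) holds whenever $Q$ has condition number at most $\kappa$. It holds with $\kappa=1$ whenever $Q$ commutes with $A$, even if $Q$ is singular.

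Symmetry is only needed in some basis. If $A=D^{-1}A_0D$ with $A_0$ symmetric, then $A$ is self-adjoint for the weighted inner product $\langle Dx,Dy\rangle$ (see, e.g., [13, Lemma 1.1]), and one may apply our results to the state $Dh_t$. We will do this in Section 5.

A forecaster knows $m$, $T$, and $\kappa$, and computes $\bar y_t$ from $(y_s,u_s)_{s<t}$. The Kalman filter knows the system and computes $\mu_t=\mathbb E[y_t\mid y_1,\dots,y_{t-1}]$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\|y_t-\bar y_t\|^2-\|y_t-\mu_t\|^2\big)=\mathbb E\sum_{t=1}^T\|\bar y_t-\mu_t\|^2.$$
If the forecaster instead outputs a density $q_t$, we define $\mathrm{Reg}^{\log}_T=\mathbb E\sum_t\log\big(p_t(y_t)/q_t(y_t)\big)$, where $p_t$ is the true conditional density of $y_t$.

We will use the following inequality several times.

**Lemma 1.1.** If $|z|\le1$ and $a\in[-1,1]$, then $|1-z^2|\le2|1-az|$.

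*Proof.* If $|z|=1$, then $|1-z^2|=2|\operatorname{Im}z|\le2|\bar z-a|=2|1-az|$. The maximum principle gives the result for $|a|<1$, and continuity gives it for $a=\pm1$. ∎

### 1.2 Previous work on learning the Kalman filter

Tsiamis and Pappas [18] and Ghai et al. [4] obtain polylogarithmic regret by regressing on a window of recent observations. This approach is developed further in [12, 14, 20]. The window must be as long as the memory of the filter. The bounds therefore deteriorate as the spectral radius of $G$ approaches one, and they are not uniform over $\mathcal S_1$.

Spectral filtering [6] has no such dependence, and it has been extended in several directions [3, 5, 15]. In particular, [3] competes with closed-loop observers, with regret of order $\sqrt T$ multiplied by a factor which measures the conditioning of the observer.

The closest work to ours is that of Rashidinejad, Jiao, and Russell [16], who introduced regression on long fixed filters of the past outputs as a way to imitate the Kalman filter. Their Theorem 1, stated for systems without inputs, gives regret $\kappa'\operatorname{poly}(m)\operatorname{polylog}(T)$ with no spectral gap, where $\kappa'$ is the larger of the condition numbers of $Q$ and $R$. It assumes that $G$ is diagonalizable with real eigenvalues, and it also assumes a quadratic condition linking the filters to $A$. The first assumption can fail for symmetric $A$ (see Remark 3.2), and we need neither. On the other hand, their theorem allows some systems which cannot be symmetrized, and it holds with high probability, whereas our bounds are in expectation.

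Several of our tools are classical. Our filters are Takenaka–Malmquist functions, which are widely used in system identification [11]. The geometric placement of their poles follows Newman [10], and the related low-rank phenomenon is studied in [2]. Our forecaster is that of Vovk [19] and Azoury and Warmuth [1], with a hint as in [7, 12]. The shift structure behind Lemma 4.1 is the one used in fast recursive least squares [9]. The passage from distinguishable models to a prediction lower bound follows Rissanen [17].

### 1.3 Organization, contributions, and summary of main results

- **Section 2:** Proposition 2.2 shows that a fixed bank of dyadic filters approximates all transfer functions with poles in a lens.
- **Section 3:** Theorem 3.1 places the poles of the Kalman filter in such a lens. Theorem 3.4 deduces that a linear function of our features nearly attains the optimal loss.
- **Section 4:** Theorems 4.2 and 4.3 give upper and lower bounds on the regret. Theorem 4.4 removes condition (3) for the logarithmic loss.
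- **Section 5:** Theorem 5.1 treats hidden reversible Markov chains.

Longer proofs are in the appendices.

#### 1.3.1 Contributions

To our knowledge, Theorem 4.2 is the first polylogarithmic regret bound against the Kalman filter which is uniform over $\mathcal S_\kappa$. Theorem 4.3 shows that the exponent three is the true cost of dimension independence. The main new ingredients are the localization of the poles, a bound on the variation of leverage scores, and the family of systems used in the lower bound.

## 2. The Dyadic Filter Bank

Fix $\sigma\ge2$, and let $J=\lceil30\log_2T\rceil$ and $N=\lceil2\sigma J\rceil$. Let $a_1,\dots,a_k$ list the numbers
$$\frac{1-2^j}{1+2^j},\qquad -J\le j\le J,$$
each repeated $N$ times. Thus $k=(2J+1)N=O(\sigma\log^2T)$. With $b_a(z)=(z-a)/(1-az)$ and $c_i=(1-a_i^2)^{1/2}$, define
$$\psi_i(z)=\frac{c_i}{1-a_iz}\prod_{l<i}b_{a_l}(z)=\sum_{s\ge0}\psi_{i,s}z^s,\qquad \mathcal B(z)=\prod_{l\le k}b_{a_l}(z).$$
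Since $|b_a|=1$ on the unit circle, we have $\sum_s\psi_{i,s}^2=1$, and $|\psi_i|\le2^{J/2}$ on the closed disc.

Given a sequence of vectors $x_0,x_1,\dots$, we define its features by
$$\phi_t=(\phi_t^1,\dots,\phi_t^k),\qquad\phi^i_t=\sum_{s=0}^{t-1}\psi_{i,s}\,x_{t-1-s}.$$

**Proposition 2.1.** We have $\phi_0=0$ and $\phi_{t+1}=U(\phi_t,x_t)$ for a fixed matrix $U$ with $UU^\top=I$. In particular, $\|\phi_t\|^2\le\sum_{s<t}\|x_s\|^2$.

*Proof.* Starting from $g^1_t=x_t$ and $\phi_0=0$, consider the cascade
$$\phi^i_{t+1}=a_i\phi^i_t+c_ig^i_t,\qquad g_t^{i+1}=c_i\phi^i_t-a_ig^i_t.$$
In terms of generating functions, $\phi^i=zc_i(1-a_iz)^{-1}g^i$ and $g^{i+1}=b_{a_i}g^i$, so the cascade computes the features. Each stage is orthogonal. Hence the map $(\phi_t,x_t)\mapsto(\phi_{t+1},g_t^{k+1})$ is orthogonal. ∎

Define the lens
$$L_\sigma=\{z:\ |1-z^2|<\sigma(1-|z|^2)\}.$$
It contains $(-1,1)$, and its closure meets the unit circle only at $\pm1$. The map $\omega(z)=(1-z)/(1+z)$ sends it to the sector $\operatorname{Re}\omega>|\omega|/\sigma$.

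**Proposition 2.2.**

(a) If $a$ is real and $|a|\le1-T^{-6}$, then $\big|a^s-\sum_i\psi_i(a)\psi_{i,s}\big|\le\sqrt T\,2^{-J}$ for $0\le s<T$.

(b) Let $M(z)=\sum_{s\ge0}M_sz^{-s-1}$ be a real rational matrix function with all of its poles in $L_\sigma$, and suppose that $\|M\|\le\gamma$ on $\partial L_\sigma$. Then there are real matrices $\Theta_i$ with $\|\Theta_i\|\le2^{J/2}\gamma$ and
$$\Big\|M_s-\sum_{i=1}^k\psi_{i,s}\Theta_i\Big\|\le3\sqrt T\,2^{-J}\gamma\qquad\text{for }0\le s<T.$$

The proof is in Appendix A.

## 3. The Kalman Filter of a Symmetric System

### 3.1 Definitions

Stack the observations into a vector in $\mathbb R^{mT}$, and write $Bu$ for $(Bu_t)_t$. Then
$$y=Oh_1+\mathcal TBu+y^\circ,\qquad y^\circ=\mathcal Tw+v.$$
Here $O$ has block rows $CA^{t-1}$, and $\mathcal T$ is strictly block lower triangular with $(t,s)$ block $CA^{t-s-1}$.

Let $\Sigma$ be the covariance of $y^\circ$. Let $S_t$ be the error covariance of the best linear prediction of $y_t^\circ$ from its past, so that $\prod_t\det S_t=\det\Sigma$. Knowing $(h_1,y_1,\dots,y_{t-1})$ is equivalent to knowing $(h_1,y^\circ_1,\dots,y^\circ_{t-1})$. Given this information, $y_t$ is Gaussian with covariance $S_t$. Since revealing $h_1$ can only help,
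$$\mathbb E\sum_t\|y_t-\mu_t\|^2\ge\sum_t\operatorname{tr}S_t,\qquad-\mathbb E\sum_t\log p_t(y_t)\ge\tfrac12\log\det(2\pi e\Sigma).\tag{4}$$

Because $A$ may have eigenvalues $\pm1$, our analysis uses a slightly damped system. Let $\varepsilon=T^{-6}$ and $\tilde A=(1-\varepsilon)A$, and define $\tilde O$ and $\tilde{\mathcal T}$ accordingly. Without inputs, the damped system has a stationary version with state covariance $\Pi=\sum_{s\ge0}\tilde A^sQ\tilde A^s\preceq\varepsilon^{-1}I$. Let $\tilde\Sigma$ be the covariance of $T$ consecutive outputs of this version. Its spectral density is the restriction to the unit circle of
$$F(z)=R+C(zI-\tilde A)^{-1}Q(z^{-1}I-\tilde A)^{-1}C^\top.$$

We use the standard spectral factorization theorem [8, Chapter 8]. Since $\tilde A$ is stable and $R\succ0$, there is a matrix $0\preceq P\preceq\Pi$ with the following properties. If
$$S=CPC^\top+R,\qquad K=\tilde APC^\top S^{-1},\qquad W(z)=I+C(zI-\tilde A)^{-1}K,$$
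then $G=\tilde A-KC$ has spectral radius less than one, and
$$F(z)=W(z)\,S\,W(1/z)^\top.\tag{5}$$
Moreover, $S$ is the error covariance of the best linear prediction of the stationary output from its infinite past. This error is obtained by applying the causal filter $H(z)=W(z)^{-1}=I-C(zI-G)^{-1}K$ to the output.

By Lemma 1.1, $|1-z^2|^2F(z)\preceq8I$ on the unit circle. Predicting each output by the one two steps earlier therefore has error covariance at most $8I$. Since also $HFH^*=S$ and $F\succeq T^{-1}I$ on the circle, we obtain
$$T^{-1}I\preceq S\preceq8I,\qquad\sup_{|z|=1}\|H(z)\|\le\sqrt{8T}.\tag{6}$$

### 3.2 Localization and approximation

The prediction made by the steady-state filter has transfer function
$$M(z)=\big[\,I-H(z),\ \ H(z)C(zI-\tilde A)^{-1}\,\big],$$
acting on the pair $(y_t,Bu_t)$.

**Theorem 3.1 (Localization of the Poles).** Assume (2) and (3), and let $\sigma=2\sqrt\kappa$. Then every pole of $M$ lies in $L_\sigma$, and $\|M\|\le T^{22}$ on $\partial L_\sigma$.

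*Proof.* There are no poles with $|z|\ge1$. Let $|z|\le1$ with $z\notin L_\sigma$. Then $z$ is non-real or equal to $\pm1$, so $F(z)$ is defined.

Let $E=(1-|z|^2)(I-z\tilde A)^{-1}$. By Lemma 1.1 and the definition of the lens, $\|E\|\le2/\sigma=\kappa^{-1/2}$. Since $E$ commutes with $Q_0$, every $b\in\mathbb C^d$ satisfies
$$\|Q^{1/2}Eb\|\le\sqrt\kappa\,\|EQ_0^{1/2}b\|\le\|Q_0^{1/2}b\|\le\|Q^{1/2}b\|.$$
Given $x\in\mathbb C^m$, take $b=(\bar zI-\tilde A)^{-1}C^\top x$. The resolvent identity gives $(z^{-1}I-\tilde A)^{-1}C^\top x=b-Eb$. Hence, by Cauchy–Schwarz,
$$\operatorname{Re}\,x^*F(z)x=x^*Rx+\operatorname{Re}\,b^*Q(b-Eb)\ge x^*Rx.$$
Thus $F(z)$ is invertible, with $\|F(z)^{-1}\|\le T$.

By (5), $H(z)=SW(1/z)^\top F(z)^{-1}$ as rational functions. Since $\|K\|\le T/\varepsilon$, we have $\|W(1/z)\|\le2T\varepsilon^{-2}$. Therefore $H$, and with it $M$, has no pole at $z$, and $\|H(z)\|\le16T^2\varepsilon^{-2}$.

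Finally, let $z\in\partial L_\sigma$ and let $a$ be an eigenvalue of $\tilde A$. By (9) in Appendix A, $|z-a|=|b_a(z)||1-az|\ge\varepsilon/2$. Consequently,
$$\|M(z)\|\le1+16T^2\varepsilon^{-2}(1+2/\varepsilon)\le50T^{20}\le T^{22}.\qquad∎$$

**Remark 3.2.** Non-real poles do occur. Take $m=1$, $\tilde A=\operatorname{diag}(\alpha_1,\alpha_2)$ with $0<\alpha_1<\alpha_2<1$, $C=(1,-1)/\sqrt2$, and $Q=\frac12\mathbf 1\mathbf 1^\top$. With $r=z+1/z$, the zeros of $F$ solve
$$4R\,(1+\alpha_1^2-\alpha_1r)(1+\alpha_2^2-\alpha_2r)=-(\alpha_1-\alpha_2)^2.$$
For small $R$, the roots are not real. By (5), $G$ then has non-real eigenvalues. This persists when $Q$ is perturbed to be positive definite.

The steady-state filter may take more than $T$ steps to become a good approximation of the true Kalman filter. The next lemma shows that the total cost of this transient is nevertheless small.

**Lemma 3.3.** Under (2), we have $T\log\det S\le\log\det\tilde\Sigma\le\log\det\Sigma+O(m\log^3T)$.

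From now on, $\phi_t$ denotes the features, with $\sigma=2\sqrt\kappa$, of the sequence
$$x_t=(y_t,\ u_t,\ \mathbf 1_{t=0})\in\mathbb R^{2m+1}.$$
The last coordinate accounts for the initial state.

**Theorem 3.4 (Approximation of the Kalman Filter).** For every system in $\mathcal S_\kappa$, there is a matrix $\Theta^*$, depending only on the system and on $h_1$, such that $\mathbb E\|\Theta^*\|_F^2\le4kmT^{74}$ and
$$\mathbb E\sum_{t=1}^T\|y_t-\Theta^*\phi_t\|^2\le\sum_{t=1}^T\operatorname{tr}S_t+O(m\log^3T).$$
Gaussianity is not needed. It suffices that $\mathbb Eh_1h_1^\top\preceq I$ and that the $w_t$ and $v_t$ are centered and mutually uncorrelated, with covariances $Q$ and $R$.

Lemma 3.3 and Theorem 3.4 are proved in Appendices B and C.

## 4. Regret Against the Kalman Filter

### 4.1 An efficient forecaster

Let $\lambda=T^{-74}$ and $V_t=\lambda I+\sum_{s=0}^t\phi_s\phi_s^\top$. We predict
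$$\bar y_t=\Big(\sum_{s<t}y_s\phi_s^\top+y_{t-2}\phi_t^\top\Big)V_t^{-1}\phi_t.\tag{7}$$
This is ridge regression in which $y_{t-2}$ stands in for the unseen $y_t$. Using Proposition 2.1 and rank-one updates, it takes $O(\kappa m^2\log^4T)$ arithmetic operations per step.

The regret of (7) is governed by the leverage scores $\ell_t=\phi_t^\top V_t^{-1}\phi_t$. The usual analysis multiplies their sum by the largest squared error of the hint, which for Gaussian noise can cost an extra factor of $\log T$. We avoid this loss by showing that the scores cannot have many isolated spikes.

**Lemma 4.1.** Let $\Lambda=\log\big(1+\lambda^{-1}T\sum_{t<T}\|x_t\|^2\big)$. For every sequence $x_t\in\mathbb R^{2m+1}$,
$$\sum_{t=1}^T\ell_t\le3mk\Lambda\qquad\text{and}\qquad\sum_{t=0}^{T-1}(\ell_{t+1}-\ell_t)_+\le3m\Lambda.$$

Note that the second bound does not involve the number of filters.

**Theorem 4.2 (Upper Bound).** For every system in $\mathcal S_\kappa$ and every choice of inputs, the forecaster (7) satisfies
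$$\mathrm{Reg}_T=O\big(\sqrt\kappa\,m^2\log^3T\big).$$

Both results are proved in Appendix D.

### 4.2 Optimality

**Theorem 4.3 (Lower Bound).** There are absolute constants $c>0$ and $T_0$ such that the following holds for $T\ge T_0$ and $m\le T^{1/10}$. For every forecaster, there is a system in $\mathcal S_1$ on which
$$\mathrm{Reg}_T\ge c\,m^2\log^3T.$$
The system may be taken to have $B=0$, $h_1=0$, $Q=I$, $R=I$, and $d=O(m\log^2T)$. The same statement holds for $\mathrm{Reg}_T^{\log}$.

Thus, in this range of $m$, the minimax regret over $\mathcal S_\kappa$ is $\Theta(m^2\log^3T)$ for every fixed $\kappa$. For the logarithmic loss, this rate holds over all of $\mathcal S_\infty$.

**Theorem 4.4 (Arbitrary Process Noise).** There is a forecaster with $\mathrm{Reg}^{\log}_T=O(m^2\log^3T)$ for every system in $\mathcal S_\infty$ and every choice of inputs.

Unlike (7), this forecaster is not efficient. For the proofs, see Appendices E and F.

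## 5. A Linear Systems View of Reversible Markov Chains

Let $X_t$ be a stationary, reversible Markov chain on a finite set, such as the random walk on a weighted undirected graph. Suppose that, given the chain, the observations $y_t\in\mathbb R^m$ are independent, with $y_t$ drawn from a law determined by $X_t$.

**Theorem 5.1 (Hidden Reversible Chains).** Assume that $\|y_t\|\le1$ and $\mathbb E\operatorname{Cov}(y_t\mid X_t)\succeq T^{-1}I$. Let $\mu_t^{\rm lin}$ be the best linear predictor of $y_t$ from $y_1,\dots,y_{t-1}$. Then (7), with $\kappa=1$ and $u_t=0$, satisfies
$$\mathbb E\sum_{t=1}^T\big(\|y_t-\bar y_t\|^2-\|y_t-\mu_t^{\rm lin}\|^2\big)=O(m\log^3T).$$

The bound depends neither on the number of states nor on the mixing time. The proof, in Appendix G, realizes the chain as a symmetric system with non-Gaussian noise.

## 6. Future Work

We have determined the dimension-free cost of learning the Kalman filter of a symmetric system, with $\kappa$ fixed in the case of the squared loss. We have not determined the optimal dependence on $\kappa$ for that loss. Theorem 4.4 suggests that the factor $\sqrt\kappa$ might be avoided by adapting the filters to the data. It would also be interesting to identify the leading constant in the minimax regret.

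## Appendix A. The Proof of Proposition 2.2

A direct computation gives
$$1-b_a(\zeta)b_a(z)=\frac{(1-a^2)(1-\zeta z)}{(1-a\zeta)(1-az)}.$$
Telescoping over the factors of $\mathcal B$, we obtain
$$\frac1{1-\zeta z}=\sum_{i=1}^k\psi_i(\zeta)\psi_i(z)+\mathcal B(\zeta)\frac{\mathcal B(z)}{1-\zeta z}.$$
The Taylor coefficients of $\mathcal B$ have unit $\ell^2$ norm. Comparing coefficients of $z^s$ and applying Cauchy–Schwarz therefore yields
$$\Big|\zeta^s-\sum_i\psi_i(\zeta)\psi_{i,s}\Big|\le\sqrt T\,|\mathcal B(\zeta)|\qquad(|\zeta|\le1,\ 0\le s<T).\tag{8}$$

Write $\omega=\omega(\zeta)$ and $x=\omega(a)>0$, so that $b_a(\zeta)=(x-\omega)/(x+\omega)$. On $\partial L_\sigma\setminus\{\pm1\}$ we have $\operatorname{Re}\omega\le|\omega|/2$, and at $\pm1$ we have $|b_a|=1$. Hence
$$|b_a(\zeta)|^2\ge\tfrac13\qquad(\zeta\in\partial L_\sigma,\ -1<a<1).\tag{9}$$

Now suppose that $\zeta\in\overline{L_\sigma}$ and $2^{-J}\le|\omega|\le2^J$. Choose a node $a$ of the bank for which $x=2^j$ is within a factor of two of $|\omega|$. Then
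$$1-|b_a(\zeta)|^2=\frac{4x\operatorname{Re}\omega}{|x+\omega|^2}\ge\frac{4x|\omega|}{\sigma(x+|\omega|)^2}\ge\frac8{9\sigma}.$$
This factor occurs $N$ times in $\mathcal B$, so $|\mathcal B(\zeta)|\le e^{-4N/(9\sigma)}\le2^{-J}$. Together with (8), this proves (a), since there $T^{-6}/2\le\omega\le2T^6$.

For (b), note that $\partial L_\sigma$ corresponds to two rays in the $\omega$ plane, along which $|d\zeta|\le2|d\omega|/(1+|\omega|^2)$. Its length is thus at most $2\pi$, and the part where $|\omega|\notin[2^{-J},2^J]$ has length at most $8\cdot2^{-J}$. Since $|\mathcal B|\le1$, it follows that
$$\frac1{2\pi}\oint_{\partial L_\sigma}|\mathcal B(\zeta)|\,|d\zeta|\le3\cdot2^{-J}.$$
By Cauchy's formula, $M_s=\frac1{2\pi \mathrm i}\oint_{\partial L_\sigma}M(\zeta)\zeta^s\,d\zeta$. Define $\Theta_i=\frac1{2\pi\mathrm i}\oint_{\partial L_\sigma}M(\zeta)\psi_i(\zeta)\,d\zeta$. These matrices are real by conjugation symmetry, and they have norm at most $2^{J/2}\gamma$. Integrating (8) completes the proof. ∎

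## Appendix B. The Proof of Lemma 3.3

The determinant of $\tilde\Sigma$ is the product of the determinants of $T$ finite-past prediction error covariances. Each of these covariances dominates $S$, which proves the first inequality.

Let $\Sigma'$ be the covariance of $\tilde{\mathcal T}w+v$. We have $\|A^s-\tilde A^s\|\le s\varepsilon$ and $\|\mathcal T\|,\|\tilde{\mathcal T}\|\le T$. Therefore
$$\|\mathcal T-\tilde{\mathcal T}\|\le\tfrac12T^{-4},\qquad\|O-\tilde O\|_F\le T^{-4},\qquad\|\Sigma-\Sigma'\|\le T^{-3}.\tag{10}$$
Both covariances dominate $T^{-1}I$, so
$$\Sigma\preceq(1+T^{-2})\Sigma'\qquad\text{and}\qquad\Sigma'\preceq(1+T^{-2})\Sigma.\tag{11}$$

In this proof, use the filter bank with $\sigma=2$, which has $k_0=O(\log^2T)$ filters. Let $\mathcal P$ be the orthogonal projection onto the vectors of the form $(\sum_i\psi_{i,t-1}r_i)_{t\le T}$ with $r_i\in\mathbb R^m$. Its rank is at most $mk_0$. By Proposition 2.2(a) and the spectral theorem,
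$$\Big\|\tilde A^s-\sum_i\psi_{i,s}\psi_i(\tilde A)\Big\|\le\sqrt T\,2^{-J}\quad(s<T),\qquad\text{and so}\qquad\|(I-\mathcal P)\tilde O\|\le T^{-29}.\tag{12}$$
Thus all singular values $s_j$ of $\tilde O$ are at most $\sqrt T$, and all but $mk_0$ of them are at most $T^{-29}$.

Since $\tilde\Sigma=\Sigma'+\tilde O\Pi\tilde O^\top$ and $\|\Sigma'^{-1}\|\|\Pi\|\le T^7$, we obtain
$$\log\frac{\det\tilde\Sigma}{\det\Sigma'}\le\sum_j\log(1+T^7s_j^2)\le mk_0\log(1+T^8)+1.$$
The second inequality now follows from (11). ∎

## Appendix C. The Proof of Theorem 3.4

Apply Proposition 2.2(b) to the function $M$ of Theorem 3.1. This gives matrices $\Theta_i$ with $m$ rows such that $\|\Theta_i\|^2\le2T^{74}$, and such that $\Delta_s=M_s-\sum_i\psi_{i,s}\Theta_i$ satisfies $\|\Delta_s\|\le T^{-7}$ for $s<T$. Let
$$Z=\begin{pmatrix}I&0&0\\0&B&h_1\end{pmatrix},\qquad\Theta^*=[\Theta_1Z,\dots,\Theta_kZ].$$
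Since $\mathbb EZZ^\top\preceq2I$, we have $\mathbb E\|\Theta^*\|_F^2\le4kmT^{74}$.

Let $\mathcal H$ be the $T\times T$ block Toeplitz matrix of the causal filter $H$. Its diagonal blocks are $I$, and $\|\mathcal H\|\le\sqrt{8T}$ by (6). By the definition of $M$,
$$y_t-\sum_{s=0}^{t-1}M_sZx_{t-1-s}=\big(\mathcal H(y-\tilde{\mathcal T}Bu-\tilde Oh_1)\big)_t.$$
Hence $y_t-\Theta^*\phi_t=(\mathcal Hy^\circ)_t+e_t$, where
$$e_t=\big(\mathcal H(\mathcal T-\tilde{\mathcal T})Bu\big)_t+\big(\mathcal H(O-\tilde O)h_1\big)_t+\sum_{s=0}^{t-1}\Delta_sZx_{t-1-s}.$$

We bound these three terms in root mean square. By (10), the first is at most $2T^{-3}$ and the second is at most $T^{-3}$. For the third, note that
$$(\mathbb E\|y_s\|^2)^{1/2}\le\sqrt m+T+\sqrt{mT}\le3T,$$
so each summand with $s<t-1$ is at most $4T\cdot T^{-7}$. The remaining summand involves $h_1$ and is at most $\|\Delta_{t-1}\|_F\le\sqrt m\,T^{-7}$. The third term is therefore at most $T^{-3}$, and $\mathbb E\|e_t\|^2\le16T^{-6}$.

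Next, $(\mathcal H(\tilde{\mathcal T}w+v))_t$ is obtained from the stationary prediction error by deleting the terms which involve $w_s$ and $v_s$ with $s\le0$. The deleted terms are uncorrelated with the others, so its covariance is at most $S$. Moreover, $(\mathcal Hy^\circ)_t$ is the error of a linear predictor of $y_t^\circ$. Using (11), we conclude that
$$S_t\preceq\operatorname{Cov}\big((\mathcal Hy^\circ)_t\big)\preceq(1+T^{-2})S.$$

Let $S^*=(1+2/T)S$, so that $S_t\preceq S^*\preceq10I$. Since $\operatorname{tr}S\ge1/T$,
$$\mathbb E\|y_t-\Theta^*\phi_t\|^2\le(1+T^{-1})(1+T^{-2})\operatorname{tr}S+16(1+T)T^{-6}\le\operatorname{tr}S^*.$$
Finally, apply $1-x\le-\log x$ to the eigenvalues of $(S^*)^{-1/2}S_t(S^*)^{-1/2}$, which lie in $(0,1]$. This gives
$$\sum_t\operatorname{tr}(S^*-S_t)\le10\sum_t\log\frac{\det S^*}{\det S_t}\le10\big(2m+T\log\det S-\log\det\Sigma\big).$$
Lemma 3.3 completes the proof. Only second moments have been used. ∎

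## Appendix D. The Proofs of Lemma 4.1 and Theorem 4.2

*The proof of Lemma 4.1.* Set $V_{-1}=\lambda I$. The matrix determinant lemma gives $-\log(1-\ell_t)=\log(\det V_t/\det V_{t-1})$. By Proposition 2.1, $V_T\preceq\lambda e^\Lambda I$. Therefore
$$\sum_t\ell_t\le\log\det(V_T/\lambda)\le(2m+1)k\Lambda.$$

For the second bound, define
$$\xi_t=(\phi_t,x_t),\qquad V'_t=\lambda I+\sum_{s=0}^t\xi_s\xi_s^\top,\qquad\ell'_t=\xi_t^\top (V_t')^{-1}\xi_t.$$
For any $V\succ0$ and any $E$ of full row rank, we have $E^\top(EVE^\top)^{-1}E\preceq V^{-1}$. Taking $E$ to be the coordinate projection $\xi_t\mapsto\phi_t$ gives $\ell_t\le\ell_t'$. By Proposition 2.1, $\phi_{t+1}=U\xi_t$ and $V_{t+1}=UV'_tU^\top$, so taking $E=U$ gives $\ell_{t+1}\le\ell'_t$. Consequently,
$$(\ell_{t+1}-\ell_t)_+\le\ell'_t-\ell_t\le-\log(1-\ell'_t)+\log(1-\ell_t).$$
The right side sums to $\log\det(V'_{T-1}/\lambda)-\log\det(V_{T-1}/\lambda)$. By Fischer's determinant inequality, this is at most
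$$\log\det\Big(I+\lambda^{-1}\sum_{t<T}x_tx_t^\top\Big)\le(2m+1)\Lambda.\qquad∎$$

*The proof of Theorem 4.2.* Let $\hat y_t=\big(\sum_{s<t}y_s\phi_s^\top\big)V_{t-1}^{-1}\phi_t$ be the ordinary ridge prediction. Since $V_t^{-1}\phi_t=(1-\ell_t)V_{t-1}^{-1}\phi_t$, we have
$$\bar y_t=(1-\ell_t)\hat y_t+\ell_ty_{t-2}.$$
Completing the square shows that the minimum of the ridge objective increases by exactly $(1-\ell_t)\|y_t-\hat y_t\|^2$ at step $t$. By convexity, the following therefore holds on every trajectory and for every $\Theta$:
$$\sum_t\|y_t-\bar y_t\|^2\le\lambda\|\Theta\|_F^2+\sum_t\|y_t-\Theta\phi_t\|^2+\sum_t\ell_t\|y_t-y_{t-2}\|^2.\tag{13}$$
Take $\Theta=\Theta^*$. By Theorem 3.4 and (4), it remains to show that the last sum has expectation $O(m^2k\log T)$.

Write $(1-z^2)/(1-az)=\sum_sf_s(a)z^s$. Then $f_0=1$, $f_1=a$, and $f_s=a^{s-2}(a^2-1)$ for $s\ge2$, so $\sum_s|f_s(a)|\le4$ on $[-1,1]$. Put $w_0=h_1$ and $v_0=v_{-1}=0$. Then $y_t-y_{t-2}=r_t+n_t$, where
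$$r_t=\sum_{s=0}^{t-1}Cf_s(A)Bu_{t-1-s},\qquad n_t=v_t-v_{t-2}+\sum_{s=0}^{t-1}Cf_s(A)w_{t-1-s}.$$
For a unit vector $x$, Cauchy–Schwarz gives
$$(x^\top r_t)^2\le\Big(\sum_sx^\top C|f_s(A)|C^\top x\Big)\Big(\sum_s\operatorname{tr}B^\top|f_s(A)|B\Big)\le4\cdot4m.$$
Thus $\|r_t\|^2\le16m$.

By Lemma 1.1, the block Toeplitz matrices which act on $v$ and $w$ in the definition of $n$ have norm at most $2$. Hence $(n_t)_{t\le T}$ is a centered Gaussian vector with covariance at most $8I$. Let
$$\chi_t=\|y_t-y_{t-2}\|^2-64m\le2\|n_t\|^2-32m.$$
For every interval $\mathcal I\subset\{1,\dots,T\}$,
$$\mathbb E\exp\Big(\frac1{64}\sum_{t\in\mathcal I}\chi_t\Big)\le2^{m|\mathcal I|/2}e^{-m|\mathcal I|/2}\le1.$$
Let $Y\ge0$ be the maximum of $\sum_{t\in\mathcal I}\chi_t$ over all intervals, including the empty one. Then $\mathbb Ee^{Y/64}\le T^2$, so $\mathbb EY^2=O(\log^2T)$. Likewise $\mathbb Ee^\Lambda\le T^{O(1)}$, so $\mathbb E\Lambda^2=O(\log^2T)$.

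Recall that $\ell_0=0$. For $0<\theta<1$, the set $\{t:\ell_t>\theta\}$ is a disjoint union of intervals, one for each $t$ with $\ell_t\le\theta<\ell_{t+1}$. Therefore
$$\sum_t\ell_t\chi_t=\int_0^1\sum_{t:\,\ell_t>\theta}\chi_t\,d\theta\le Y\sum_t(\ell_{t+1}-\ell_t)_+.$$
By Lemma 4.1, the last sum in (13) is at most $192m^2k\Lambda+3m\Lambda Y$. Its expectation is $O(m^2k\log T)$, and $k=O(\sqrt\kappa\log^2T)$. ∎

## Appendix E. The Proof of Theorem 4.3

We construct $\exp(\Omega(m^2\log^3T))$ systems which can be told apart from one trajectory. Throughout, $T$ is sufficiently large.

**The eigenvalues.** Let $\nu=\lfloor(\log T)/56\rfloor$ and $p=\nu^2$, and let $\alpha_i=\tanh(i/\nu)$ for $1\le i\le p$. Then $1-\alpha_i\ge e^{-2\nu}$, and
$$\frac1{1-\alpha_i\alpha_j}=\cosh(i/\nu)\cosh(j/\nu)\operatorname{sech}\frac{i-j}\nu.$$
We use the Fourier transform $\operatorname{sech}t=\frac12\int e^{\mathrm it\xi}\operatorname{sech}(\pi\xi/2)\,d\xi$. For $x\in\mathbb R^p$, it gives
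$$\sum_{i,j}x_ix_j\operatorname{sech}\frac{i-j}\nu\ge\frac12\operatorname{sech}\frac{\pi^2\nu}2\int_{-\pi\nu}^{\pi\nu}\Big|\sum_jx_je^{\mathrm ij\xi/\nu}\Big|^2d\xi\ge e^{-5\nu}\|x\|^2.$$
Since $\cosh\ge1$, it follows that $\sum_{s\ge0}(\sum_ix_i\alpha_i^s)^2\ge e^{-5\nu}\|x\|^2$.

Let $n_0=\lceil e^{3\nu}\rceil$. The terms with $s\ge n_0$ contribute at most $pe^{2\nu}\exp(-2e^\nu)\|x\|^2$. Therefore
$$\sum_{s<n_0}\Big(\sum_ix_i\alpha_i^s\Big)^2\ge\tfrac12e^{-5\nu}\|x\|^2.\tag{14}$$

**The systems.** Let $\beta=e^{-3\nu}$ and $\delta=T^{-1/8}$, and note that $2p\beta e^{2\nu}\le1$. Choose symmetric $m\times m$ matrices $E_1,\dots,E_p$ with entries in $\delta\mathbb Z\cap[0,1]$. Put $\Gamma_i=\beta(I+E_i/m)$, so that $0\preceq\Gamma_i\preceq2\beta I$. Define
$$A=\bigoplus_{i\le p}\alpha_iI_m,\qquad C=\big[(1-\alpha_i^2)^{1/2}\Gamma_i^{1/2}\big]_{i\le p},$$
with $Q=I$, $R=I$, $B=0$, and $h_1=0$. These systems belong to $\mathcal S_1$. They form a family $\mathcal F$ with
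$$\log|\mathcal F|\ge\tfrac12pm^2\log(1/\delta)=\Omega(m^2\log^3T).$$

Each system is stable. Its stationary version has autocovariance $\Gamma(s)+\mathbf 1_{s=0}I$ for $s\ge0$, where $\Gamma(s)=\sum_i\alpha_i^s\Gamma_i$. Its spectral density is at most $(1+4p\beta e^{2\nu})I\preceq3I$. Let $\Sigma_{\rm st}$ be the covariance of $T$ stationary outputs. Then
$$I\preceq\Sigma\preceq\Sigma_{\rm st}\preceq3I,\qquad\operatorname{tr}(\Sigma_{\rm st}-\Sigma)\le\sum_i\frac{\operatorname{tr}\Gamma_i}{1-\alpha_i^2}\le m.\tag{15}$$

**Identification.** Let $n=\lfloor T/2\rfloor$, and for $s<n_0$ define
$$\hat\Gamma(s)=\frac1n\sum_{t=1}^ny_{t+s}y_t^\top-\mathbf 1_{s=0}I.$$
Up to an additive constant, each entry is a quadratic form in $y$ whose matrix has operator norm at most $1/n$ and squared Frobenius norm at most $1/n$. By (15), its variance is at most $18/n$ and its bias is at most $m/n$. Since $m^2\le n$,
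$$\mathbb E\sum_{s<n_0}\|\hat\Gamma(s)-\Gamma(s)\|_F^2\le19m^2n_0/n.$$

By (14), the sequences $(\Gamma(s))_{s<n_0}$ of two distinct systems have squared distance at least $\frac12e^{-11\nu}\delta^2/m^2$. By Markov's inequality, the rule which selects the nearest system errs with probability
$$O\big(m^4e^{14\nu}\delta^{-2}T^{-1}\big)=O(T^{-1/10}),$$
which is at most $1/2$.

**Logarithmic loss.** A forecaster defines a density $q$ on $\mathbb R^{mT}$. The decision regions of our rule are disjoint, so some system has a region of $q$-probability at most $1/|\mathcal F|$. Under the law $\mathbb P$ of that system, the region has probability at least $1/2$. The data processing inequality gives
$$\mathrm{Reg}^{\log}_T=\mathrm{KL}(\mathbb P\,\|\,q)\ge\tfrac12\log|\mathcal F|-\log2.\tag{16}$$

**Squared loss.** By convexity, we may assume that the forecaster $\bar y_t$ is deterministic. For a system in $\mathcal F$, let $S_\infty$ be the stationary prediction error covariance given the infinite past. Revealing $h_1$ in addition reduces this covariance to $S_t$, so $I\preceq S_t\preceq S_\infty\preceq3I$. By (15),
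$$T\log\det S_\infty-\log\det\Sigma\le\log\det\Sigma_{\rm st}-\log\det\Sigma\le m.$$

Round the entries of $S_\infty+I/(2T)$ to multiples of $1/(2mT)$. This gives a matrix $Z$ with $S_\infty\preceq Z\preceq(1+1/T)S_\infty$. As the system varies, $Z$ ranges over a set $\mathcal Z$ of size $T^{O(m^2)}$.

Let $q$ be the uniform mixture over $Z\in\mathcal Z$ of the densities whose conditionals are $N(\bar y_t,Z)$. For each system, keep only its own $Z$ in the mixture. Since $Z\succeq S_t\succeq I$, the formula for the Gaussian relative entropy gives
$$\mathrm{KL}(\mathbb P\,\|\,q)\le\log|\mathcal Z|+\frac12\sum_t\Big(\mathbb E\|\bar y_t-\mu_t\|^2+\log\frac{\det Z}{\det S_t}\Big)\le O(m^2\log T)+\frac12\mathrm{Reg}_T.$$
Applying (16) to this $q$ completes the proof. ∎

## Appendix F. The Proof of Theorem 4.4

We use the bank of $k_0$ filters and the projection $\mathcal P$ from Appendix B. To each system, associate the matrices
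$$R,\qquad C\psi_i(\tilde A)\Pi C^\top,\qquad C\psi_i(\tilde A)B\qquad(1\le i\le k_0).$$
Together they have $(2k_0+1)m^2$ entries, each of size at most $T^{22}$. Partition this parameter space into cubes of side $T^{-23}/(m(k_0+1))$, and choose one system from each occupied cube. There are $\exp(O(m^2\log^3T))$ such representatives.

The blocks of $\tilde\Sigma$ are $\mathbf 1_{s=0}R+C\tilde A^s\Pi C^\top$ and their transposes. The blocks of $\tilde{\mathcal T}B$ are $C\tilde A^sB$. By (12) and the bound $|\psi_{i,s}|\le1$, each block differs by at most $3T^{-23}$ between a system and its representative. Marking the representative with the subscript $1$, we have
$$\|\tilde\Sigma-\tilde\Sigma_1\|\le6T^{-22},\qquad\|\tilde{\mathcal T}B-\tilde{\mathcal T}_1B_1\|\le3T^{-22}.$$

Let $\Xi=(1+1/T)\tilde\Sigma_1+2T\mathcal P$. The representative forecasts as though $y-\tilde{\mathcal T}_1B_1u$ had law $N(0,\Xi)$. This is a valid sequential forecaster because $\tilde{\mathcal T}_1$ is strictly causal. Under the true system, (10) gives
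$$y-\tilde{\mathcal T}_1B_1u=y^\circ+Oh_1+e,\qquad\|e\|\le T^{-3}.$$

By (10) and (12), $\|(I-\mathcal P)O\|\le2T^{-4}$, and hence $OO^\top\preceq2T\mathcal P+8T^{-8}I$. Also, $\Sigma\preceq\tilde\Sigma+T^{-3}I$. Since $\tilde\Sigma_1\succeq T^{-1}I$, the covariance of $y^\circ+Oh_1$ is at most $\Xi$. The expected total loss of the representative is therefore at most
$$\tfrac12\log\det(2\pi\Xi)+\tfrac12\big((1+T^{-1})mT+(1+T)T^{-5}\big)\le\tfrac12\log\det(2\pi e\,\Xi)+m.$$

Finally,
$$\log\det\Xi\le\log\det\tilde\Sigma+m+1+mk_0\log(1+2T^2).$$
By Lemma 3.3 and (4), the representative has regret $O(m\log^3T)$. The uniform Bayesian mixture of all representatives adds at most the logarithm of their number. ∎

## Appendix G. The Proof of Theorem 5.1

Let $\mathsf P$ be the transition matrix, and let $\pi$ be the stationary law, which we may assume to be positive. Put $D=\operatorname{diag}(\pi)^{1/2}$. By reversibility, $A=D\mathsf PD^{-1}$ is symmetric, and $\|A\|\le1$.

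Let $h_t=D^{-1}\mathbf e_{X_t}$, where $\mathbf e_x$ is a standard basis vector. Then $\mathbb Eh_th_t^\top=I$ and $\mathbb E[h_{t+1}\mid X_1,\dots,X_t]=Ah_t$. Define $C$ by $Ch_t=\mathbb E[y_t\mid X_t]$, and set
$$w_t=h_{t+1}-Ah_t,\qquad v_t=y_t-Ch_t.$$
These vectors are centered, mutually uncorrelated, and uncorrelated with $h_1$. Their covariances are $Q=I-A^2$ and $R=\mathbb E\operatorname{Cov}(y_t\mid X_t)$. Since $CC^\top+R=\mathbb Ey_ty_t^\top\preceq I$, conditions (2) and (3) hold with $B=0$ and $\kappa=1$. Thus Theorem 3.4 applies.

The coordinates of $(h_1,y_1,\dots,y_{t-1})$ span the same space of random variables as those of $(h_1,y_1^\circ,\dots,y_{t-1}^\circ)$. Since $h_1$ is orthogonal to $y^\circ$, it follows that $\mathbb E\|y_t-\mu_t^{\rm lin}\|^2\ge\operatorname{tr}S_t$.

Finally, $\|y_t-y_{t-2}\|\le2$ and $\Lambda=O(\log T)$. By Lemma 4.1, the last sum in (13) is at most $12mk\Lambda=O(m\log^3T)$. Taking $\Theta=\Theta^*$ in (13) and applying Theorem 3.4 completes the proof. ∎
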